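# Does the adaptive phase search stop? Convergence and failure of vanishing feedback in mean-field Kuramoto ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montaseri, Yazdanpanah, Pikovsky and Rosenblum suppress synchrony with a controller that turns its feedback phase in one direction, and raises its gain logarithmically, as long as it detects a collective rhythm. We ask whether this search must stop when it acts on the oscillators rather than on a normal form. We consider a noise-free continuum of sine-coupled phase oscillators satisfying a finite-entropy condition, and a detector that is quadratic at zero amplitude. For the loop averaged over the fast oscillation we prove the following. If the frequencies have a density, the search stops and the ensemble desynchronizes, for every coupling, phase shift and adaptation rate. If the oscillators are identical and have synchronized for long enough under attractive coupling, the search never stops. For such synchronized ensembles with a small frequency spread $\sigma$, the final gain is asymptotic to an explicit multiple of $\ln(1/\sigma)$, and the rhythm first collapses a quarter-turn past the ideal phase. Convergence also holds without averaging, with one real measurement and one real input, if the frequency density has bounded support and the carrier frequency is high enough.

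> **A stimulator that does not know the right phase can try all phases in turn and stop when the rhythm disappears. The wrong phases, however, compress the synchronized cluster, and the amplitude of the rhythm hardly shows how tight the cluster has become. The right phases must undo this compression before the search moves on. We show, for a continuum of phase oscillators, that a continuous spread of frequencies limits the compression that ever has to be undone, whatever the earlier stimulation has been at a given amplitude. For identical oscillators there is no such limit.**

## I. Introduction

Mean-field feedback can destroy collective synchrony with a stimulation that vanishes once it has succeeded [1,2]. Its phase must match a phase shift $\beta$ that is usually unknown. Montaseri *et al.* [3] therefore let the feedback phase $\alpha$ and the gain $\gamma$ increase at rates set by the measured amplitude. The same rule was later used for pulsatile stimulation [4].

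The stability argument of Ref. [3] concerns the Stuart–Landau normal form. It starts from a small mean field and from parameters that are already stabilizing. Capture by a stability region is demonstrated numerically, and in one simulation the nearest region is skipped. This raises the question of whether an ensemble can make the controller skip all of them.

We know of no earlier result that answers it. Fixed feedback has been analyzed through the Ott–Antonsen reduction [5,6], and a different, delayed adaptive scheme is studied in Ref. [7]. The Landau damping theorems of Refs. [8,9] concern fixed coupling and require either a small perturbation or small coupling. The recent desynchronization theorems of Yang *et al.* [10] compensate unequal frequencies with a separate input for each oscillator.

Universal adaptive controllers [11,12] do handle unknown control directions. They arrange for a favorable stage of the search to outweigh all earlier stages together. The controller of Ref. [3] does not have this property, because its successive turns are almost alike.

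We show that a spread of frequencies makes this property unnecessary. The main tool is an inequality valid for arbitrary common forcing (Lemma 1). For a noise-free continuum of phase oscillators with finite entropy, and with a slightly modified cutoff, it gives global convergence of the averaged loop (Theorem 1). It also gives the exact leading order of the final gain as a synchronized ensemble becomes homogeneous (Theorem 2). For bounded frequencies and a fast carrier, convergence extends to the unaveraged controller (Theorem 3). The ensemble need not be Lorentzian, smooth, close to incoherence, or on the Ott–Antonsen manifold.

Section II states the problem, and Section III derives the inequality. Section IV proves convergence. Section V treats nearly identical oscillators and the unaveraged loop, with two longer estimates placed in the Appendices.

## II. Phase search as a stopping problem

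The oscillators have natural frequencies $\omega_0+\sigma\eta$, where $\sigma\ge0$ and $\eta$ varies over the population. In the frame rotating with frequency $\omega_0$ their phases obey

$$\dot\theta=\sigma\eta+\operatorname{Im}(He^{-i\theta}),\qquad Z=\langle e^{i\theta}\rangle, \tag{1}$$

$$H=KZ+e^{i(\beta-\omega_0t)}u. \tag{2}$$

Brackets denote the population average, $K\in\mathbb C$ is the coupling, and $u$ is the real stimulation. This is the phase model of the Stuart–Landau ensemble of Ref. [3], with unit amplitudes and infinitely many units.

The ensemble starts at a time $t_*\le0$ and runs with $u=0$ until $t=0$. We assume throughout that the distribution of $(\theta(t_*),\eta)$ is $F\,d\nu$, where

$$d\nu=\frac{d\theta}{2\pi}\,\frac{d\eta}{\pi(1+\eta^2)},\qquad D=\int F\ln F\,d\nu<\infty. \tag{3}$$

Every bounded joint density with $\langle\ln(1+\eta^2)\rangle<\infty$ qualifies. Thus Gaussian, uniform, Lorentzian and multimodal frequency distributions are all allowed. The case $\sigma=0$ describes identical oscillators.

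The controller of Ref. [3] starts from zero at $t=0$ and reads

$$\dot x_1=x_2,\qquad \dot x_2=\operatorname{Re}(e^{i\omega_0t}Z)-\omega_0^2x_1-\delta x_2,\qquad \mu\dot x_3=x_2-x_3, \tag{4}$$

$$u=-\gamma\operatorname{Re}(e^{-i\alpha}W),\qquad \dot\alpha=k_\alpha S(|W|),\qquad \dot\gamma=\frac{k_\gamma S(|W|)}{\cosh b\gamma}. \tag{5}$$

Here $W=\delta(x_2+i\mu\omega_0x_3)$, and $k_\alpha,k_\gamma,b$ are positive. In the notation of Ref. [3], $k_\gamma=k_{\gamma_1}$ and $b=k_{\gamma_2}/\omega_0$. The gain is a function of the accumulated phase:

$$\gamma=\Gamma(\alpha)=b^{-1}\operatorname{arsinh}(bk_\gamma\alpha/k_\alpha). \tag{6}$$

We assume that the detector $S$ is locally Lipschitz, that $S(r)\le\Lambda r^2$, and that $S(r)/r^2$ has a positive lower bound on bounded sets. An example is

$$S(r)=r\,[\tanh k_s(r-h_s)+\tanh k_sh_s]. \tag{7}$$

This is the cutoff of Ref. [3] with its linear tail $(1-\tanh k_sh_s)r$ removed. The coefficient of that tail is about $4\times10^{-9}$ in their Stuart–Landau example. Keeping it would make stopping require an integrable mean field, which can fail even for uncoupled oscillators.

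The filter is designed to give $W\approx e^{i\omega_0t}Z$. Making this substitution and dropping the term of frequency $2\omega_0$ defines the *averaged loop*: Eq. (1) with

$$H=\Big(K-\frac\gamma2e^{-i\phi}\Big)Z,\qquad \phi=\alpha-\beta,\qquad \dot\alpha=k_\alpha S(|Z|),\qquad\gamma=\Gamma(\alpha). \tag{8}$$

Both loops have unique global solutions, because their equations are locally Lipschitz in the supremum norm of $\theta-\sigma\eta t$ and in the controller variables, and $Z,W$ are bounded. We say that the search *stops* if $\alpha$ and $\gamma$ have finite limits $\alpha_\infty$ and $\gamma_\infty$.

The natural candidate for a Lyapunov function is the relative entropy $\mathcal E\ge0$ of the current distribution with respect to $\nu$. It satisfies $\dot{\mathcal E}=\operatorname{Re}(H\bar Z)$, an identity proved for $H=KZ$ by Benedetto, Caglioti and Montemagno [13]. For $S(r)=r^2$, Eq. (8) gives

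$$k_\alpha[\mathcal E(t)-\mathcal E(0)]=\alpha\operatorname{Re}K+O\big(\ln(2+\alpha)\big).$$

Nussbaum's argument [11] would bound $\alpha$ if the right-hand side were unbounded below. For attractive coupling it tends to $+\infty$ instead. We therefore need a bound on the decrease of $\mathcal E$ that does not depend on how large $\mathcal E$ has become.

## III. Constructing a reference ensemble

In this section $H(t)$ is any piecewise continuous, locally bounded function. It may be the realized output of any controller. We apply the same $H$ to a fictitious ensemble with initial distribution $\nu$. Its mean field obeys the Ott–Antonsen equation [5]

$$\dot\zeta=-\sigma\zeta+\tfrac12(H-\bar H\zeta^2),\qquad\zeta(t_*)=0. \tag{9}$$

We measure its compression by

$$y=\ln\frac{1+|\zeta|}{1-|\zeta|},\qquad \dot y=\frac{\operatorname{Re}(H\bar\zeta)}{|\zeta|}-\sigma\sinh y\quad(\zeta\ne0). \tag{10}$$

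**Lemma 1.** *For all $t_*\le t_0\le t_1$, the mean field of the actual ensemble satisfies*

$$-\int_{t_0}^{t_1}\operatorname{Re}(H\bar Z)\,dt\le D+y(t_0). \tag{11}$$

*If $\sigma>0$ and $|H|\le M$ on $[t_*,t_0]$, then $y(t_0)\le\operatorname{arsinh}(M/\sigma)$.*

Thus $\mathcal E$ can never fall more than $D+\operatorname{arsinh}(M/\sigma)$ below its present value. This bound depends neither on the length of the past nor on the future forcing.

*Proof.* The variable $w=e^{i\theta}$ solves the Riccati equation [14]

$$\dot w=i\sigma\eta w+\tfrac12(H-\bar Hw^2). \tag{12}$$

We allow initial values $|w_*|\le1$ and complex $\eta$ with $\operatorname{Im}\eta\ge0$. Then

$$\frac d{dt}|w|^2=-2\sigma(\operatorname{Im}\eta)|w|^2+\operatorname{Re}(H\bar w)(1-|w|^2), \tag{13}$$

so that $1-|w|^2\ge(1-|w_*|^2)\exp(-\int|H|dt)$. Hence $w(t)$ is a bounded holomorphic function of $(w_*,\eta)$, continuous up to the boundary. Its value at $(0,i)$ is $\zeta(t)$. For any function $f$ with these properties, the Poisson formulas for the disc and the half-plane give

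$$\int f\,d\nu=f(0,i). \tag{14}$$

Next let $\rho(t,\eta)$ solve

$$\dot\rho=-i\sigma\eta\rho+\tfrac12(\bar H-H\rho^2) \tag{15}$$

with the final condition $\rho(t_1)=0$. In reversed time this is Eq. (12) with forcing $-\bar H$. Therefore $\rho(t_0)$ is holomorphic in $\eta$, and $|\rho(t_0)|$ is bounded away from $1$ uniformly for $\operatorname{Im}\eta\ge0$.

For real $\eta$, differentiation gives

$$\frac d{dt}\ln(1-|\rho|^2)=-\operatorname{Re}(H\rho),\qquad \frac d{dt}(1-\rho w)=-\tfrac12(\bar Hw+H\rho)(1-\rho w).$$

Consequently

$$\frac d{dt}\ln\frac{1-|\rho|^2}{|1-\rho w|^2}=\operatorname{Re}(H\bar w). \tag{16}$$

Put $\ell=\int_{t_0}^{t_1}\operatorname{Re}(H\bar w)\,dt$. For $|w|=1$, Eq. (16) yields

$$e^{-\ell}=\operatorname{Re}\frac{1+\rho(t_0)w(t_0)}{1-\rho(t_0)w(t_0)}.$$

(This combination of a forward and a backward solution is familiar in spectral theory as Khrushchev's formula [15].) The fraction is bounded and holomorphic in $(w_*,\eta)$, so Eq. (14) gives

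$$\int e^{-\ell}d\nu=\operatorname{Re}\frac{1+\rho(t_0,i)\zeta(t_0)}{1-\rho(t_0,i)\zeta(t_0)}\le e^{y(t_0)}. \tag{17}$$

By Jensen's inequality,

$$\langle-\ell\rangle-D=\langle\ln(e^{-\ell}/F)\rangle\le\ln\int e^{-\ell}d\nu\le y(t_0),$$

which is (11). The last assertion follows from $\dot y\le M-\sigma\sinh y$ and $y(t_*)=0$. ∎

When the reference ensemble is tightly clustered, so is the actual one.

**Lemma 2.** *There is a nonincreasing function $\varepsilon$, depending only on $F$, such that $|Z-\zeta/|\zeta||\le\varepsilon(y)$ for $\zeta\ne0$, and $y\varepsilon(y)\to0$ as $y\to\infty$.*

*Proof.* By Eq. (14), $\int|w-\zeta/|\zeta||^2d\nu=2(1-|\zeta|)\le4e^{-y}$. Split the population according to whether $F\le e^{y/4}$, and apply the Cauchy–Schwarz inequality to that part. This gives the bound with

$$\varepsilon(y)=2e^{-y/4}+2\int_{F>e^{y/4}}F\,d\nu.$$

On the domain of the last integral $y<4\ln F$. Hence $y\varepsilon(y)\to0$ by (3). ∎

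## IV. Global convergence analysis

**Theorem 1.** *Consider the averaged loop (8) with $\sigma>0$. For every $K\in\mathbb C$, every $\beta$, all positive adaptation parameters and every initial distribution satisfying (3), the search stops. Moreover,*

$$\int_0^\infty|Z|^2dt<\infty,\qquad \lim_{t\to\infty}\langle e^{in\theta}\rangle=0\quad\text{for all }n\ge1.$$

*The limits $\alpha_\infty,\gamma_\infty$ are bounded in terms of $D,\sigma,|K|$ and the controller, independently of $\beta$ and $t_*$.*

*The same holds for any piecewise continuous $\beta(t)$ confined to an interval of length less than $\pi$, with bounds that also depend on this length.*

In particular, the stimulation has finite energy and tends to zero. No clusters remain, and every oscillator returns to its natural frequency.

*Proof.* Choose $\beta_0$ and $d>0$ with $|\beta(t)-\beta_0|\le\pi/2-2d$. Suppose that during $[t_0,t_1]$ the phase $\alpha$ crosses a whole window $|\alpha-\beta_0-2\pi j|\le d$. Let $G=\gamma(t_0)$, and suppose that $G\sin d>2|K|$.

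In this window $\cos\phi\ge\sin d$, so

$$-\operatorname{Re}(H\bar Z)\ge\Big(\frac G2\sin d-|K|\Big)|Z|^2.$$

Crossing it requires $2d\le k_\alpha\Lambda\int_{t_0}^{t_1}|Z|^2dt$. Before $t_0$ we have $|H|\le|K|+G/2$. Lemma 1 therefore gives

$$\frac{2d}{k_\alpha\Lambda}\Big(\frac G2\sin d-|K|\Big)\le D+\operatorname{arsinh}\frac{|K|+G/2}{\sigma}.$$

The left-hand side is linear in $G$ and the right-hand side is logarithmic. The inequality thus fails for all $G\ge G_*$, with $G_*$ depending only on the stated quantities. It follows that $\alpha\le\Gamma^{-1}(G_*)+2\pi+2d$ for all times.

Now $\int_0^\infty S(|Z|)\,dt<\infty$, so $Z\in L^2$. The function $Z$ is uniformly continuous, because

$$|Z(t+s)-Z(t)|\le\big\langle\min\{2,(\sigma|\eta|+\sup|H|)s\}\big\rangle.$$

Hence $Z\to0$ and $H\to0$.

By Eq. (13), $w(t)\to0$ for every $w_*$ and every $\eta$ with $\operatorname{Im}\eta>0$. By the Poisson formula, the integral of $w^n$ over real $\eta$ against any translate of the Lorentzian then tends to zero. These translates span a dense subspace of $L^1(\mathbb R)$, by Wiener's theorem, since their Fourier transform has no zeros. As $|w|\le1$, the same limit holds against every integrable function of $\eta$. Dominated convergence in the initial phase gives $\langle w^n\rangle\to0$. ∎

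The proof uses only that $\Gamma$ is increasing and unbounded. The gain may grow arbitrarily slowly.

## V. Applying the search to particular ensembles

### A. Identical and nearly identical oscillators

We now fix $F$ and vary $\sigma$. Write

$$v=k_\alpha S(1),\qquad L=\ln(1/\sigma),$$

so that $v$ is the speed of the search at full synchrony.

**Theorem 2.** *Consider the averaged loop with real $K>0$, constant $\beta$ and $Z(t_*)\ne0$. There is $T_0$ such that, for each fixed waiting time $T=-t_*\ge T_0$ and every $\beta$, the following hold.*

*(a) If $\sigma=0$, then $\alpha\to\infty$, $\gamma\to\infty$ and $|Z|\to1$.*

*(b) As $\sigma\to0^+$,*

$$\gamma_\infty=(v+o(1))\ln(1/\sigma),\qquad \alpha_\infty=\sigma^{-bv+o(1)}.$$

*(c) Fix $h\in(0,1/2)$, and let $t_h$ be the first positive time at which $|Z|=h$. As $\sigma\to0^+$,*

$$\gamma(t_h)=(v+o(1))\ln(1/\sigma),\qquad\alpha(t_h)-\beta\to\frac\pi2\pmod{2\pi}.$$

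The leading terms do not depend on the coupling, on the shape of the frequency distribution, or on $k_\gamma$. For the cutoff (7) with a threshold well below $1$, we have $S(1)\approx2$. The exponent of the number of turns is then $bv\approx2k_\alpha k_{\gamma_2}/\omega_0$.

The failure in (a) is caused by the search itself. If the controller were frozen at any moment with $\gamma\cos\phi>2K$, Lemma 1 would give $Z\in L^2$, and hence $Z\to0$. The controller passes through such settings on every late turn. The mechanism is related to delayed loss of stability [16].

The averaged normal form $\dot r=(\xi-\frac\gamma2\cos\phi-r^2)r$ misses this failure. There $r=O(\sqrt\gamma)$ for large $\gamma$. The cutoff (7) satisfies $S\le2r$, so $dr/d\alpha\le-(\gamma/4-\xi)/(2k_\alpha)$ whenever $\cos\phi\ge1/2$ and $\gamma>4\xi$. A window with large $\gamma$ therefore cannot be crossed, and the search always stops.

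*Proof of (a) and (b).* Constants below are independent of $\sigma$.

*Step 1: compression at switch-on.* Let $\sigma=0$ and $t\le0$. Equation (12) gives

$$\frac d{dt}|Z|^2=K\big[|Z|^2-\operatorname{Re}(\bar Z^2\langle w^2\rangle)\big]\ge0.$$

The function $\rho=\bar\zeta$ solves Eq. (15), so identity (16) applies to it. The fraction in (16) equals $1$ at $t_*$ and is at most $e^{y}$. Integrating and averaging, we obtain

$$y(0)\ge K|Z(t_*)|^2T.$$

For fixed $T$, the functions $Z$ and $\zeta$ on $[t_*,0]$ depend continuously on $\sigma$ at $\sigma=0$. This follows from Gronwall's inequality, with source term $\langle\min(2,C\sigma|\eta|)\rangle\to0$. By choosing $T_0$ large, we can thus make $y(0)$ exceed any prescribed constant for each $T\ge T_0$ and all sufficiently small $\sigma\ge0$.

*Step 2: the equation of a tight cluster.* Suppose that $\varepsilon(y)\le1/2$. By Lemma 2, $|Z|\ge1/2$, the speed $\dot\alpha$ has a positive lower bound, and $\dot\alpha=v+O(\varepsilon(y))$. Equation (10) becomes

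$$\frac{dy}{d\alpha}=p-\frac{\sigma\sinh y}{\dot\alpha},\qquad \Big|p-\frac{K-\frac\gamma2\cos\phi}{v}\Big|\le C_1(1+\gamma)\varepsilon(y). \tag{18}$$

Enlarging $C_1$ if necessary, $q=e^{-y}$ satisfies $dq/d\alpha\le-pq+C_1\sigma$. Hence

$$q(\alpha)\le q(\alpha_1)\,e^{-\int_{\alpha_1}^\alpha p}+C_1\sigma\int_{\alpha_1}^\alpha e^{-\int_s^\alpha p}\,ds. \tag{19}$$

*Step 3: survival of the cluster.* Consider the conditions

$$\varepsilon(y)\le\frac12,\qquad C_1(1+\gamma)\varepsilon(y)\le\frac K{2v}. \tag{20}$$

Since $\Gamma$ is nonnegative and increasing, the second mean value theorem gives $\int_s^\alpha\frac12\Gamma\cos\phi\le\Gamma(\alpha)$. As long as (20) holds, we therefore have

$$\int_s^\alpha p\ge\frac{K(\alpha-s)}{2v}-\frac{\Gamma(\alpha)}v.$$

Inequality (19) then gives

$$q\le e^{\gamma/v}\big[q(0)e^{-K\alpha/(2v)}+C_2\sigma\big],\qquad C_2=2vC_1/K.$$

Thus $y\ge y_-(\alpha)+1-\ln2$, where

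$$y_-(\alpha)=\min\Big\{y(0)+\frac{K\alpha}{2v},\ L-\ln C_2\Big\}-\frac{\Gamma(\alpha)}v-1.$$

Here $L=\infty$ if $\sigma=0$.

Fix $\chi\in(0,1)$. We check that, conversely, $y\ge y_-(\alpha)$ implies (20) when $\gamma\le(1-\chi)vL$ and $\sigma$ is small. By Lemma 2 there is $Y$ such that $y\ge\max(Y,1+\gamma)$ implies (20). Since $\Gamma$ grows logarithmically, the first branch of $y_-$ exceeds $\max(Y,1+\Gamma(\alpha))$ for all $\alpha$ once $y(0)$ is large. This fixes $T_0$, independently of $\chi$ and $\beta$. The second branch is at least $\chi L/2$ for small $\sigma$. It also implies (20), because $(1+vL)\,\varepsilon(\chi L/2)\to0$.

Initially $y>y_-$. By continuity, $y$ cannot reach $y_-$ while $\gamma\le(1-\chi)vL$. Throughout this stage (20) holds and $\dot\alpha$ is bounded below.

For $\sigma=0$ the stage lasts forever and $y\to\infty$, which proves (a). For small $\sigma>0$ the gain reaches $(1-\chi)vL$, with $|Z|\ge1/2$ until then.

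*Step 4: capture.* Choose $d>0$ small and $y_0$ large, with $\varepsilon(y_0)\le1/2$ and

$$c_0:=(1+\chi)\big[\cos2d-\pi vC_1\varepsilon(y_0)\big]>1.$$

Consider the first window $|\phi|\le\pi/2-d$ (mod $2\pi$) that begins after $\Gamma$ reaches $(1+\chi)vL$, and suppose that the search crosses it. In this window $\gamma=(1+\chi)vL+O(1)$, and Lemma 1 gives $y\le L+o(L)$.

If $y\ge y_0$ on the whole inner part $|\phi|\le\pi/2-2d$, then by Eq. (18) it decreases there by at least $c_0L-O(1)$. This is impossible for small $\sigma$. Hence $y(t_0)<y_0$ at some time $t_0$ in the inner part.

After $t_0$ the phase must still advance by at least $d$, with $\cos\phi\ge\sin d$. As in Theorem 1, inequality (11) gives

$$\frac d{k_\alpha\Lambda}\Big(\frac{vL}2\sin d-K\Big)\le D+y_0,$$

which is false for small $\sigma$. So $\gamma_\infty\le(1+\chi)vL+O(1)$.

Since $\chi$ is arbitrary, Steps 3 and 4 prove the formula for $\gamma_\infty$. Equation (6) gives the formula for $\alpha_\infty$. ∎

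Part (c) is proved in Appendix A. Parts (a) and (c) involve the detector only at amplitudes bounded away from zero, so they also hold for the unmodified cutoff of Ref. [3].

### B. Ensembles observed through the filter

We return to the real measurement and the real stimulation, with no averaging.

**Theorem 3.** *Let $\sigma>0$, assume (3), and let $|\eta|\le1$ throughout the population. Fix $K$, $S$, $k_\alpha$, $k_\gamma$, $b$, and the filter ratios $\delta_0=\delta/\omega_0>0$ and $\mu_0=\mu\omega_0\ge8$. There is $\omega_*$, depending only on these quantities, $\sigma$ and $D$, with the following property. For $\omega_0\ge\omega_*$, every constant $\beta$ and every $t_*\le0$, the search in the loop (1), (2), (4), (5) stops. Moreover, $Z,u\in L^2(0,\infty)$, $u\to0$, and $\langle e^{in\theta}\rangle\to0$ for all $n\ge1$.*

The Stuart–Landau example of Ref. [3] has $\delta_0=0.3$ and $\mu_0\approx97$. Averaging over a finite time would not prove the theorem, because the search can remain in one window arbitrarily long. Appendix B instead bounds the filter errors in terms of $\int|Z|^2dt$, uniformly in the length of the time interval.

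## VI. Conclusion

For the averaged loop and the ensembles considered here, the success of the one-way phase search depends on the spread of frequencies. A frequency density limits the compression that the controller has to undo, and the search then stops from every finite-entropy state. A well-synchronized ensemble of identical oscillators is never desynchronized. Near that limit the number of turns is a power of $1/\sigma$ whose exponent is set by the controller alone. The rhythm first collapses at the far edge of the favorable half-turn, so the phase at that moment misses $\beta$ by a quarter-turn.

These results concern infinite, noise-free ensembles with first-harmonic coupling. Finite-size fluctuations and higher harmonics are not covered, and Theorem 2 is proved only for the averaged loop. Lemma 1 makes no assumption about the controller and applies equally to delayed or pulsatile stimulation of the ensemble (1).

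## Appendix A: Computing the phase of the collapse

We prove Theorem 2(c). The time $t_h$ is finite by Theorem 1, and Steps 3 and 4 give $\gamma(t_h)=(v+o(1))L$.

Subtract a multiple of $2\pi$ from $\phi$ so that $\phi(t_h)\in[\pi/2,5\pi/2)$. If the assertion about the phase is false, there are $d\in(0,\pi/8)$ and a sequence $\sigma\to0$ along which

$$\pi/2+3d\le\phi(t_h)\le5\pi/2-3d.$$

On the final stretch $\pi/2\le\phi\le\phi(t_h)$ we have $\gamma=(v+o(1))L$. This stretch takes a bounded time, because $|Z|\ge h$.

Let $J=[\pi/2+d,\pi/2+2d]$. Choose $\chi>0$ so small that $\frac12(1+\cos d)+2\pi\chi\le1-\chi$ and

$$\tfrac12(\sin\phi_1-\sin\phi)\ge\chi(\phi-\phi_1)\quad\text{for }\phi_1\in J,\ \ \phi_1\le\phi\le5\pi/2-3d.$$

The second requirement can be met because the difference quotient extends to a positive continuous function on this compact set. Choose $y_1$ with $\varepsilon(y_1)\le1/2$ and $C_1v\,\varepsilon(y_1)<\chi$.

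*First, $y>y_1+1$ at some $\phi_1\in J$ when $\sigma$ is small.* Suppose not, and define $\ell$ as in Lemma 1 for the time interval spent in $J$. There $-\cos\phi\ge\sin d$, so

$$\langle\ell\rangle=\int\Big(K-\frac\gamma2\cos\phi\Big)|Z|^2dt\ge cL$$

for some $c>0$. On the other hand, Eqs. (13) and (14) give

$$\int\ell\,d\nu=\int\operatorname{Re}(H\bar\zeta)\,dt=\big[-\ln(1-|\zeta|^2)\big]_{t_0}^{t_1}+2\sigma\int\frac{|\zeta|^2}{1-|\zeta|^2}\,dt=O(1).$$

Since $|\ell|\le\ell+2e^{-\ell}$, inequality (17) implies $\int|\ell|\,d\nu=O(1)$. Also $|\ell|\le\int|H|\,dt\le CL$. Therefore

$$\langle\ell\rangle\le\sqrt L\int|\ell|\,d\nu+CL\int_{F>\sqrt L}F\,d\nu=o(L),$$

a contradiction.

*Second, $y$ stays above $y_1$ from $\phi_1$ until $t_h$.* While $y\ge y_1$, Eq. (18) gives $p\ge-L(\frac12\cos\phi+\chi)$ for small $\sigma$. In the range considered, $\sin\phi\le\cos d$. The choice of $\chi$ then yields

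$$-\int_{\phi_1}^\phi p\le0,\qquad-\int_s^\phi p\le(1-\chi)L\quad(\phi_1\le s\le\phi).$$

By (19), $q\le e^{-y_1-1}+2\pi C_1\sigma^\chi<e^{-y_1}$. So $y$ cannot reach $y_1$.

Lemma 2 now gives $|Z(t_h)|\ge1/2>h$, which contradicts the definition of $t_h$. ∎

## Appendix B: Estimates for the unaveraged loop

We prove Theorem 3. The symbol $\|\cdot\|$ denotes the $L^2$ norm on an interval $I=[t_0,t_1]\subset[0,\infty)$. Constants do not depend on $I$, $\beta$, $t_*$ or $\omega_0$.

*Variation of the mean field.* Continue each $w$ beyond the endpoint $t_j$ of $I$ as $w(t_j)\exp[i\sigma\eta(t-t_j)-|t-t_j|]$. The residual $R=\dot w-i\sigma\eta w$ then has norm at most $\|H\|+1$ in $L^2(\mathbb R)$. The continued mean field has norm at most $\|Z\|+1$.

At Fourier frequencies $|\Omega|\ge2\sigma$ we have $|\Omega\hat w|\le2|\hat R|$, since $|\eta|\le1$. We treat the frequencies below and above $2\sigma$ separately. Plancherel's theorem and Minkowski's inequality give

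$$\|\dot Z\|\le2\sigma(\|Z\|+1)+2(\|H\|+1). \tag{B1}$$

*Error of the filter.* Put $z=e^{i\omega_0t}Z$. Equation (4) gives

$$W(t)=\int_0^t\omega_0\,g(\omega_0\tau)\operatorname{Re}z(t-\tau)\,d\tau.$$

The kernel $g$ decays exponentially and has the Laplace transform

$$\tilde g(s)=\frac{\delta_0s}{s^2+\delta_0s+1}\Big(1+\frac{i\mu_0}{1+\mu_0s}\Big).$$

In particular, $|W|\le A:=\int_0^\infty|g|$, and

$$|\tilde g(i)-2|=|\tilde g(-i)|=(1+\mu_0^2)^{-1/2}\le1/8.$$

Replacing $Z(t-\tau)\mathbf 1_{\tau\le t}$ by $Z(t)$ in the convolution produces $\frac12\tilde g(i)z+\frac12\tilde g(-i)\bar z$. The norm on $I$ of the difference between these two functions of $t$ is at most $\tau\|\dot Z\|+2\sqrt\tau$, as one sees by treating $t\ge t_0+\tau$ and $t<t_0+\tau$ separately. Hence there is a function $E\ge0$ with

$$|W-z|\le\tfrac18|Z|+E,\qquad\|E\|\le C\big(\omega_0^{-1}\|\dot Z\|+\omega_0^{-1/2}\big). \tag{B2}$$

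*A window that cannot be crossed.* Choose $\alpha_*$ such that every $G\ge\Gamma(\alpha_*)$ satisfies

$$\frac{G/8-|K|-1}{k_\alpha\Lambda}-1>D+\operatorname{arsinh}\frac{|K|+AG}\sigma. \tag{B3}$$

While $\alpha\le\alpha_*+3\pi$, the gain is bounded and $|H|\le C(|Z|+E)$. For large $\omega_0$, inequalities (B1) and (B2) then imply

$$\|\dot Z\|\le C(\|Z\|+1),\qquad\|E\|\le C\omega_0^{-1/2}(\|Z\|+1). \tag{B4}$$

The range $[\alpha_*,\alpha_*+3\pi]$ contains a window $|\phi|\le\pi/3$ (mod $2\pi$). Suppose that it is crossed during $I$, and let $G=\gamma(t_0)$. By Eqs. (2) and (5),

$$-\operatorname{Re}(H\bar Z)=-|Z|^2\operatorname{Re}K+\gamma\operatorname{Re}(e^{-i\alpha}W)\operatorname{Re}(e^{-i\beta}z).$$

Using (B2) and $\cos\phi\ge1/2$, we obtain

$$-\operatorname{Re}(H\bar Z)\ge\Big(\frac G8-|K|\Big)|Z|^2-\gamma|Z|E+\frac\gamma2\operatorname{Re}\big(e^{2i\omega_0t-i\alpha-i\beta}Z^2\big).$$

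The total variation of $\gamma e^{-i\alpha}$ on $I$ is bounded. Integration by parts therefore bounds the integral of the last term by $C\omega_0^{-1}(1+\|Z\|\|\dot Z\|)$. With (B4), for large $\omega_0$,

$$-\int_I\operatorname{Re}(H\bar Z)\,dt\ge\Big(\frac G8-|K|-1\Big)\|Z\|^2-1. \tag{B5}$$

Crossing the window requires

$$2\pi/3\le k_\alpha\Lambda\|W\|^2\le k_\alpha\Lambda\big(\tfrac98\|Z\|+\|E\|\big)^2.$$

Since $(9/8)^2<2\pi/3$, inequality (B4) forces $\|Z\|^2\ge1/(k_\alpha\Lambda)$ for large $\omega_0$. Then (B3) and (B5) contradict Lemma 1 with $M=|K|+AG$. Thus $\alpha<\alpha_*+3\pi$ for all times.

It follows that $\int_0^\infty S(|W|)\,dt<\infty$, so $W$ and $u$ belong to $L^2$. On $I=[0,t]$, inequality (B2) gives $\frac78\|Z\|\le\|W\|+\|E\|$. By (B4) this yields $Z\in L^2(0,\infty)$ for large $\omega_0$. Uniform continuity gives $Z\to0$, and hence $W,u,H\to0$. The last paragraph of the proof of Theorem 1 gives the decay of all harmonics. ∎

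## References

1. M. G. Rosenblum and A. S. Pikovsky, Phys. Rev. Lett. **92**, 114102 (2004); Phys. Rev. E **70**, 041904 (2004).
2. N. Tukhlina, M. Rosenblum, A. Pikovsky, and J. Kurths, "Feedback suppression of neural synchrony by vanishing stimulation," Phys. Rev. E **75**, 011918 (2007).
3. G. Montaseri, M. J. Yazdanpanah, A. Pikovsky, and M. Rosenblum, "Synchrony suppression in ensembles of coupled oscillators via adaptive vanishing feedback," Chaos **23**, 033122 (2013); arXiv:1305.4405.
4. M. Rosenblum, "Controlling collective synchrony in oscillatory ensembles by precisely timed pulses," arXiv:2006.14355 (2020).
5. E. Ott and T. M. Antonsen, "Low dimensional behavior of large systems of globally coupled oscillators," Chaos **18**, 037113 (2008).
6. A. Ozawa and H. Kori, "Feedback-induced desynchronization and oscillation quenching in a population of globally coupled oscillators," arXiv:2102.04116 (2021).
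7. S. Zhou, P. Ji, Q. Zhou, J. Feng, J. Kurths, and W. Lin, "Adaptive elimination of synchronization in coupled oscillator," New J. Phys. **19**, 083004 (2017).
8. H. Dietert, "Stability and bifurcation for the Kuramoto model," J. Math. Pures Appl. **105**, 451 (2016).
9. B. Fernandez, D. Gérard-Varet, and G. Giacomin, "Landau damping in the Kuramoto model," Ann. Henri Poincaré **17**, 1793 (2016).
10. L. Yang, J. Zhang, J. Lamb, V. Voon, E. Schöll, and W. Lin, "Event-triggered stabilisation of desynchronisation in networked oscillatory systems," arXiv:2608.14907 (2026).
11. R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," Syst. Control Lett. **3**, 243 (1983).
12. B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," Syst. Control Lett. **6**, 87 (1985).
13. D. Benedetto, E. Caglioti, and U. Montemagno, "On the complete phase synchronization for the Kuramoto model in the mean-field limit," arXiv:1407.6551 (2014), Propositions 4.2 and 4.3.
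14. S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, "Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action," Chaos **19**, 043104 (2009).
15. S. Khrushchev, "Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$," J. Approx. Theory **108**, 161 (2001).
16. A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I," Differential Equations **23**, 1385 (1987).
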